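\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\gdl}[1]{\mathit{#1}}
\newcommand{\X}{{\bigcirc}}
\newcommand{\If}{\mathrel{\texttt{:-}}}
\newcommand{\Rep}{\mathcal{R}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\key}{\mathit{key}}
\newcommand{\rep}{\mathit{rep}}
\newcommand{\mrpb}{\mathrm{MRP}_b}
\newcommand{\mrpt}{\mathrm{MRP}_t}

\title{A Short Proof of the Complexity of\\ Repairing General Game Descriptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rules written in the Game Description Language (GDL) may fail to meet the
temporal requirements of their designer. He, Mittelmann, Murano, Saffidine and
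Thielscher showed that, for ground descriptions in restricted form with costs
written in binary, finding a cheapest repair is $F\Delta_3^P$-complete, and that
two related decision problems are $\Sigma_2^P$- and $\Delta_3^P$-complete. All
three drop by one level when there are only negative requirements. We give a
simpler proof of these six results. Every lower bound comes from the same
three-rule game, which has one player and one base proposition, and every upper
bound comes from minimising a single integer. For tasks that require play to end
within $n$ steps, we also shorten the proof of their bound on the number of new
rules needed, and remove from it a factor linear in the number of players.
\end{abstract}

\section{Introduction}

A general game-playing system is told the rules of a game through a logic program
in the Game Description Language (GDL) \citep{genesereth2014}. Such a program can
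be syntactically correct and still describe the wrong game, for instance one that
some player can never win.

\citet{he2025} formalised the task of correcting these errors. The designer lists
formulas of Game Temporal Logic (GTL) that should hold and formulas that should
fail, and prices each possible edit to the rules. The main theoretical result of
their paper (Theorems~4--7 there) is that computing a cheapest repair is
$F\Delta_3^P$-complete, deciding whether a budget suffices is
$\Sigma_2^P$-complete, and deciding whether an edit belongs to some cheapest
repair is $\Delta_3^P$-complete. Each problem is one level lower if the first
list of formulas is empty. Here, as throughout, descriptions are ground and in
restricted form, and costs are written in binary.

Their lower bounds build the evaluation of a Boolean formula into the rules of a
game. For $n$ existential and $m$ universal variables, this takes $m$ players,
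$n+2m+1$ base propositions, seven families of rules and a case-by-case translation
of literals. The lower level is handled by a second game, with five families of
rules and its own correctness proof. Their upper bounds first find the optimal
cost and then run further queries with modified cost functions.

We prove the same six results with less machinery. GTL already has Boolean
connectives, so the game need not evaluate anything. It only has to supply truth
values: the repair fixes some of them, and one player chooses the others, one per
step. A game with three rules does this for every formula and for both levels. For
the upper bounds, we attach to each repair one integer that records both its cost
and its content, so that a single binary search is enough. The proof uses no result
of \citeauthor{he2025}. It starts from the standard complete problems for these
classes, whose hardness we derive from the Cook--Levin construction in the
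Appendix.

As a second contribution, we simplify and sharpen their Theorem~3, which bounds the
number of new rules needed when play is required to end within $n$ steps.

\paragraph{Related work.}
The closest work is \citet{he2025}, and we know of no other proof of their
classification. We keep their definitions, their use of binary search, and their
prices $2^{n-i}$ and $2^n$, which turn lexicographic order into cost. The two
approaches restrict different parts of the input. Their hard instances have a fixed
GTL formula and a growing number of players and states. Ours have one player and
two states, but the formula grows and the game does not terminate.

Reading a valuation off a path goes back to \citet{sistla1985}, and replacing many
propositions by one under nested ``next'' operators is a known device for linear
temporal logic; see \citet{demri2002}, and \citet{bauland2008} for model checking
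with ``next'' only. The role of lexicographic optimisation in the polynomial
hierarchy is due to \citet{krentel1988,krentel1992}, and breaking ties with
low-order bits is a standard technique in that area.

\paragraph{Outline.}
Section~\ref{sec:prelim} recalls GDL, GTL and the complete problems that we use.
Section~\ref{sec:repair} defines repair, states the bound on new rules, and proves
the classification in full (Theorem~\ref{thm:main}). Section~\ref{sec:conclusion}
concludes. The two remaining proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{Game Description Language}

A \emph{game description} (GD) $G$ is a finite, ground, stratified normal logic
program. It has a unique stable model, computable in polynomial time, and
$G\models q$ means that the atom $q$ is in this model. The predicates $\gdl{role}$,
$\gdl{base}$ and $\gdl{input}$ declare the set $R$ of players, the set $\beta$ of
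\emph{base propositions}, and the set $\gamma(p)$ of moves of each player $p$. Let
\begin{itemize}
\item $\mathcal L=\{\gdl{legal}(p,a)\mid p\in R,\ a\in\gamma(p)\}$ and
      $\mathcal N=\{\gdl{next}(f)\mid f\in\beta\}$;
\item $\mathcal F=\{\gdl{true}(f),\ \gdl{not}\ \gdl{true}(f)\mid f\in\beta\}$;
\item $\mathcal A=\{\gdl{does}(p,a),\ \gdl{not}\ \gdl{does}(p,a)\mid p\in R,\ a\in\gamma(p)\}$.
\end{itemize}
A \emph{legal rule} has its head in $\mathcal L$, and a \emph{next rule} has its
head in $\mathcal N$. As in \citet{he2025}, every GD obeys the usual GDL
restrictions: $\gdl{role}$ occurs only in facts, $\gdl{init}$ and $\gdl{next}$ only
in heads, $\gdl{true}$ and $\gdl{does}$ only in bodies, and $\gdl{init}$ does not
depend on the state or the moves. Every GD is also in \emph{restricted form}: no
body mentions $\gdl{legal}$, only next rules mention $\gdl{does}$, and the bodies of
legal and next rules lie in $\mathcal F$ and $\mathcal F\cup\mathcal A$,
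respectively.

A \emph{state} is a set $S\subseteq\beta$, and the initial state is
$S_0=\{f\in\beta\mid G\models\gdl{init}(f)\}$. An atom \emph{holds at} $S$ if it
follows from $G$ together with the facts $\gdl{true}(f)$ for $f\in S$. A
\emph{joint action} $A$ picks a move $A(p)\in\gamma(p)$ for every player. It is
legal at $S$ if every $\gdl{legal}(p,A(p))$ holds at $S$. It leads to the state
consisting of those $f\in\beta$ for which $\gdl{next}(f)$ follows once the facts
$\gdl{does}(p,A(p))$ are added as well.

We call a state \emph{final} if $\gdl{terminal}$ holds at it or some player has no
legal move there. A sequence $(S_0,\dots,S_m)$ is \emph{valid} if, for each $i<m$,
the state $S_i$ is not final and some legal joint action leads from $S_i$ to
$S_{i+1}$. A valid sequence is \emph{$d$-max} if $m=d$, or if $m<d$ and $S_m$ is
final.

\subsection{The Game Temporal Logic}

\begin{definition}[\citealp{thielscher2010,haufe2012}]
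GTL formulas are built from atoms with $\neg$, $\wedge$ and $\X$ (``next''); other
connectives are abbreviations. The atoms are $\gdl{true}(f)$, $\gdl{legal}(p,a)$,
and the other ground atoms of $G$, except for $\gdl{init}$, $\gdl{next}$ and those
depending on $\gdl{does}$. The \emph{degree} $\deg(\varphi)$ is the nesting depth
of $\X$ in $\varphi$.

On $(S_i,\dots,S_m)$, an atom is true if it holds at $S_i$, the Boolean connectives
have their usual meaning, and $\X\varphi$ is true if $i=m$ or $\varphi$ is true on
$(S_{i+1},\dots,S_m)$. We write $G\models_t\varphi$ if $\varphi$ is true on every
$\deg(\varphi)$-max sequence.
\end{definition}

\subsection{Complete Problems}

The classes $\Delta_{k+1}^P$ and $F\Delta_{k+1}^P$ contain the decision and function
problems solvable in polynomial time with a $\Sigma_k^P$ oracle, where
$\Sigma_1^P=\mathrm{NP}$. Hardness refers to polynomial-time many-one reductions for
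decision problems. For function problems it refers to metric reductions, that is,
one call with polynomial-time pre- and post-processing.

For a propositional formula $E(x,y)$ in the variables $x=x_1\dots x_n$ ($n\ge1$) and
$y=y_1\dots y_m$, put
\[
W_1(E)=\{x\in\{0,1\}^n\mid\exists y\;E(x,y)\},\qquad
W_2(E)=\{x\in\{0,1\}^n\mid\forall y\;E(x,y)\}.
\]
We order bit strings lexicographically, which is their order as binary numbers.

\begin{proposition}[\citealp{cook1971,stockmeyer1976,krentel1988,krentel1992}]
\label{prop:lex}
Let $k\in\{1,2\}$. Deciding whether $W_k(E)$ is nonempty is $\Sigma_k^P$-hard. For
formulas with $W_k(E)$ nonempty, computing $\min W_k(E)$ is $F\Delta_{k+1}^P$-hard,
and deciding whether its last bit is $1$ is $\Delta_{k+1}^P$-hard.
\end{proposition}

These are also the facts on which the original proof rests.

\section{The GDL Repair Problem}\label{sec:repair}

\subsection{Problem Definition}

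The definitions below are those of \citet{he2025}. A GD comes with a list $G_E$ of
\emph{empty rules}, which have head $\emptyset$ and serve as slots for new rules.
The legal, next and empty rules are numbered $r_1,r_2,\dots$ in this order. All
other rules form the part $G_R$, which cannot be edited.

\begin{definition}[Repairs]
A \emph{change tuple} is one of the following:
\begin{itemize}
\item $\langle i,(c,h)\rangle$, which sets the head of $r_i$ to
      $h\in\mathcal L\cup\mathcal N\cup\{\emptyset\}$;
\item $\langle i,(+,l)\rangle$ or $\langle i,(-,l)\rangle$, which adds
      $l\in\mathcal F\cup\mathcal A$ to the body of $r_i$ or removes it.
\end{itemize}
A \emph{repair} $\Rep$ is a set of change tuples. It is \emph{valid} if it sets each
head at most once, adds only absent literals, removes only present ones, turns no
legal rule into a next rule or conversely, and adds no literal of $\mathcal A$ to a
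rule whose old or new head is in $\mathcal L$. The GD $\rep(G,\Rep)$ results from
making all the changes at once, rules with head $\emptyset$ being ignored.
\end{definition}

\begin{definition}[Repair tasks]
A \emph{repair task} $\langle G,\Phi^+,\Phi^-,\cost\rangle$ consists of a GD, two
finite sets of GTL formulas, and a positive integer cost for each change tuple. The
cost of a repair is the sum of the costs of its tuples. A \emph{solution} is a valid
repair $\Rep$ such that $\rep(G,\Rep)\models_t\varphi$ for each $\varphi\in\Phi^+$
and $\rep(G,\Rep)\not\models_t\varphi$ for each $\varphi\in\Phi^-$. A solution of
least cost is \emph{optimal}.
\end{definition}

\paragraph{Existence of a Solution Repair.}
Let $\psi_{\mathit{end}}(0)=\gdl{terminal}$ and
$\psi_{\mathit{end}}(n)=\gdl{terminal}\vee\X\psi_{\mathit{end}}(n-1)$. This formula
requires play to reach a final state within $n$ steps. When it is imposed, slots
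beyond a polynomial number are of no use.

\begin{theorem}\label{thm:slots}
Let $\langle G,\Phi^+,\Phi^-,\cost\rangle$ be a repair task with
$\psi_{\mathit{end}}(n)\in\Phi^+$, let $K=\max(1,|\Phi^-|)$, and suppose that
\[
|G_E|\ \ge\ (Kn+1)\,|\mathcal L|+Kn\,|\mathcal N|.
\]
If the task has no solution, then it has none after any change to the number of
empty rules and to the costs.
\end{theorem}

This implies Theorem~3 of \citet{he2025}, whose threshold is
$K(n+1)|\mathcal L|+Kn|\mathcal N|(|R|+1)$. The proof is in the Appendix and is not
needed for what follows.

\subsection{Complexity Results}

Given a repair task, with rules and formulas written out and numbers in binary, we
consider three problems.
\begin{itemize}
\item $\mrpb$: given also a bound $C$, is there a solution of cost at most $C$?
\item $\mrpt$: given also a change tuple $t$, does some optimal solution contain $t$?
\item MRP (the \emph{minimal repair problem}): return an optimal solution, or report
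      that there is none.
\end{itemize}

\begin{theorem}\label{thm:main}
$\mrpb$ is $\Sigma_2^P$-complete, $\mrpt$ is $\Delta_3^P$-complete, and MRP is
$F\Delta_3^P$-complete. For tasks with $\Phi^+=\{\}$, they are NP-complete,
$\Delta_2^P$-complete and $F\Delta_2^P$-complete, respectively. All six lower bounds
hold already for tasks with one player and one base proposition.
\end{theorem}

\begin{proof}
Let $k=2$ in the general case and $k=1$ in the case $\Phi^+=\{\}$.

\medskip\noindent
(Membership) The condition $H\not\models_t\varphi$ on a GD $H$ is in NP: guess at
most $\deg(\varphi)$ joint actions, compute the states, and check that they form a
$\deg(\varphi)$-max sequence on which $\varphi$ is false. Being a solution is thus a
conjunction of a polynomial-time validity test, NP conditions for $\Phi^-$, and co-NP
conditions for $\Phi^+$. So it is in $\Sigma_k^P$.

List the polynomially many change tuples as $e_1,\dots,e_s$, taking $e_1=t$ in the
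case of $\mrpt$, and define
\[
\key(\Rep)=2^s\cdot\cost(\Rep)+\sum_{e_j\notin\Rep}2^{s-j}.
\]
The sum is less than $2^s$, so keys order repairs first by cost, and at equal cost
they put those containing $e_1$ first. By guessing the repair, the question ``is
there a solution with key below $B$?'' is in $\Sigma_k^P$. For $B=2^s(C+1)$, this
question is $\mrpb$. Keys have polynomially many bits, so binary search on $B$ finds
the least key of a solution, or finds that there is no solution, with polynomially
many queries. The last $s$ bits of that key spell out an optimal solution, which
contains $e_1$ if any optimal solution does. This solves both MRP and $\mrpt$.

\medskip\noindent
(Hardness) Let $E(x,y)$ be a propositional formula in which every $y_j$ occurs. The
GD $G$ declares one player $p$, one base proposition $b$, and the moves
$0,1,a_1,\dots,a_n$. Its only other rules are
\[
[r_1]\ \ \gdl{legal}(p,0).\qquad
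[r_2]\ \ \gdl{legal}(p,1).\qquad
[r_3]\ \ \gdl{next}(b)\If\gdl{does}(p,1).
\]
and $n$ empty rules $r_4,\dots,r_{n+3}$. The tuple
$t_i=\langle 3+i,(c,\gdl{legal}(p,a_i))\rangle$, which adds the fact
$\gdl{legal}(p,a_i)$, costs $2^{n-i}$. Every other tuple costs $2^n$. The repairs of
cost below $2^n$ are therefore exactly the sets $\Rep_x=\{t_i\mid x_i=1\}$ for
$x\in\{0,1\}^n$. They are valid, and $\cost(\Rep_x)$ is $x$ read as a binary number.

Obtain the GTL formula $\varphi$, of degree $m$, from $E$ by the substitution
\[
x_i\mapsto\gdl{legal}(p,a_i),\qquad y_j\mapsto\X^j\,\gdl{true}(b).
\]
In $\rep(G,\Rep_x)$, the atom $\gdl{legal}(p,a_i)$ holds iff $x_i=1$. No state is
final, and the moves $0$ and $1$ lead from any state to $\{\}$ and $\{b\}$. So the
$m$-max sequences $(S_0,\dots,S_m)$ correspond to the strings $y\in\{0,1\}^m$, with
$y_j=1$ iff $b\in S_j$, and $\varphi$ is true on such a sequence iff $E(x,y)$ is
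true. Hence
\[
\rep(G,\Rep_x)\models_t\varphi\iff x\in W_2(E),\qquad
\rep(G,\Rep_x)\not\models_t\neg\varphi\iff x\in W_1(E).
\]
Take $(\Phi^+,\Phi^-)=(\{\varphi\},\{\})$ if $k=2$, and
$(\Phi^+,\Phi^-)=(\{\},\{\neg\varphi\})$ if $k=1$. The task is computable in
polynomial time, and its solutions of cost below $2^n$ are the $\Rep_x$ with
$x\in W_k(E)$.

Thus $\mrpb$ with $C=2^n-1$ decides whether $W_k(E)$ is nonempty. If it is nonempty,
the unique optimal solution is $\Rep_x$ for $x=\min W_k(E)$. Then MRP yields $x$, and
$\mrpt$ with $t=t_n$ yields its last bit. Proposition~\ref{prop:lex} gives all six
lower bounds.
\end{proof}

\begin{example}
For $E=x_1\vee(x_2\wedge y_1)$ we get
$\varphi=\gdl{legal}(p,a_1)\vee(\gdl{legal}(p,a_2)\wedge\X\gdl{true}(b))$. The
cheapest way to make $\varphi$ true on every $1$-max sequence is to allow $a_1$, at
cost $2$. The cheapest way to make it true on some such sequence is to allow $a_2$,
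at cost $1$. These costs are $\min W_2(E)=10$ and $\min W_1(E)=01$ in binary.
\end{example}

\section{Conclusion}\label{sec:conclusion}

We have reproved the complexity classification of GDL repair with one reduction and
one binary search. The reduction shows that the hardness does not depend on
simultaneous moves or on a large state space, since it already arises from weighted
edits and GTL formulas over a one-player game with two states. For tasks with a
prescribed horizon, we also obtained a smaller bound on the number of new rules.

Our reduction relies on exponentially large costs, as does the original one. It does
not determine the complexity of finding optimal repairs under unit costs, which is a
natural next question.

\appendix
\section{Proofs of Theorems}

The first argument is classical and essentially Krentel's. We include it so that
Theorem~\ref{thm:main} can be checked from the Cook--Levin construction alone.

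\begin{proof}[Proof of Proposition~\ref{prop:lex}]
Let $w$ be an input and let $x$ range over strings of a fixed polynomial length. Call
a condition on $(w,x)$ \emph{simple} if it is in P (for $k=1$) or in co-NP (for
$k=2$). For a simple condition, we can compute from $w$ in polynomial time a formula
$E$ such that $W_k(E)$ is the set of $x$ satisfying it. For $k=1$ this is the
Cook--Levin construction. For $k=2$, apply that construction to the complementary
condition and negate the formula. Membership in a $\Sigma_k^P$ language amounts to
the existence of a witness satisfying a simple condition, so the first claim follows.

Now let $M$ be a polynomial-time machine with a $\Sigma_k^P$ oracle, run on $w$. By
clocking and padding, we may assume that it makes exactly $\ell$ queries whatever
answers it receives, and that its output and the witnesses for its queries have fixed
polynomial lengths. For a decision problem the output is one bit, with $1$ for
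acceptance. Write answers as a string $\alpha\in\{0,1\}^\ell$, with $0$ for ``yes''.
Call $x=\alpha\,u_1\dots u_\ell\,z$ \emph{admissible} if, in the run of $M$ with
answers $\alpha$, the output is $z$ and $u_i$ is a witness for the $i$-th query
whenever $\alpha_i=0$. This condition is simple, so the admissible strings form a set
$W_k(E)$.

The string $\alpha^*$ of correct answers begins an admissible string. No
$\alpha<\alpha^*$ does: at the first difference we have $\alpha_i=0$ and
$\alpha^*_i=1$, and both runs ask the same $i$-th query, which therefore has no
witness. So $\min W_k(E)$ exists, begins with $\alpha^*$, and ends with the correct
output of $M$. This proves the other two claims.
\end{proof}

The next proof follows \citet{he2025} in keeping one play per negative formula and
writing rules that test for an entire state. They then enumerate joint actions
lexicographically and send the unused ones to a default successor. We replace that
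step by a partition into boxes.

\begin{proof}[Proof of Theorem~\ref{thm:slots}]
Suppose that, with some number of empty rules, a solution exists and produces the GD
$H$. We construct a GD $H'$ that has the same part $G_R$, meets the same requirements,
and has at most $(Kn+1)|\mathcal L|+Kn|\mathcal N|$ legal and next rules. Deleting the
legal and next rules of $G$ and writing those of $H'$ into $G_E$ then solves the
original task.

Since $H\models_t\psi_{\mathit{end}}(n)$, no valid sequence of $H$ has more than $n$
steps. Each one therefore extends to a \emph{play}, meaning a valid sequence that ends
in a final state. For each $\varphi\in\Phi^-$, choose a $\deg(\varphi)$-max sequence
on which $\varphi$ is false, and extend it to a play. If $\Phi^-$ is empty, choose any
one play. The states and steps of the chosen plays form a directed graph with at most
$Kn+1$ vertices and $Kn$ edges, in which exactly the final vertices have no outgoing
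edge.

Let $\chi_S$ be the list of literals of $\mathcal F$ that are true at $S$; it is
satisfied by no other state. For each vertex $S$ and each
$\gdl{legal}(p,a)\in\mathcal L$ that holds at $S$ in $H$, give $H'$ the rule
\[
\gdl{legal}(p,a)\If\chi_S.
\]

A \emph{box} is a set of joint actions of the form $\prod_{p\in R}B(p)$, with each
$B(p)\subseteq\gamma(p)$ nonempty. A box with more than one element can be cut into
two boxes by splitting one factor. Let $S$ be a non-final vertex with out-neighbours
$S^1,\dots,S^\ell$. Its legal joint actions form a box, which has at least $\ell$
elements because each joint action leads to just one state. Cutting $\ell-1$ times, we
partition it into boxes $B_1,\dots,B_\ell$. For each $i\le\ell$ and $f\in S^i$, give
$H'$ the rule
\[
\gdl{next}(f)\If\chi_S,\
\{\gdl{not}\ \gdl{does}(p,a)\mid p\in R,\ a\in\gamma(p)\setminus B_i(p)\}.
\]
Its body holds exactly when the state is $S$ and the joint action is in $B_i$. We have
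used at most $|\mathcal L|$ rules per vertex and $|\mathcal N|$ rules per edge, as
required.

At every vertex, $H$ and $H'$ agree on all GTL atoms. For atoms in $\mathcal L$ this
holds by construction, and by restricted form the others depend only on $G_R$ and the
state. In particular, the two games have the same final vertices. In $H'$, the
successors of a non-final vertex are exactly its out-neighbours, so the valid
sequences of $H'$ are the walks from $S_0$ in the graph. Hence every $d$-max sequence
of $H'$ is a $d$-max sequence of $H$ on which the same formulas are true, and $H'$
satisfies all of $\Phi^+$. The chosen counterexamples are such walks, so $H'$
satisfies no formula of $\Phi^-$.
\end{proof}

\end{document}
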